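\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{tcolorbox}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\ty}{\tilde{y}}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{fact}{Fact}

\title{A phase-cycling proof of identifiability for simultaneous tomography of quantum states and SPAM noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Jayakumar, Chessa, Coffrin, Lokhov, Vuffray and Misra that ideal unitary control determines a quantum state and the noise matrix of a detector up to one gauge parameter. The proof compares a single Fourier coefficient of the outcome probabilities, which is the product of one matrix element of the state and one of the detector. It needs no completeness theorem for superoperators, no Pauli or Clifford group and no representation theory, and it works in every finite dimension. The same argument classifies the degenerate cases and yields a reconstruction algorithm.
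\end{abstract}

\section{Introduction}

Every experiment on a quantum processor begins with a state preparation and ends with a measurement, and both are imperfect. These state preparation and measurement (SPAM) errors are hard to tell apart, because the usual calibration of either component trusts the other. Perfect gates do not remove the difficulty: scaling the traceless part of the state down and that of the detector up changes no probability \cite{Lin}.

Jayakumar et al.\ \cite[Theorem 1]{JCC} proved that, outside degenerate cases, this one-parameter \emph{gauge freedom} is the only ambiguity. Their proof goes through a completeness theorem, which says that affine combinations of unitary conjugations realize every linear map on the traceless Hermitian operators. They build these maps from Pauli twirls and Clifford circuits, with the help of closure lemmas, and finish with a rank lemma for the measurement operators.

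Other known routes pass through the same spanning property. Mendl and Wolf \cite{MW} established it in their study of unital channels. It also follows from the irreducibility of the adjoint representation together with Burnside's theorem or Schur orthogonality. Stephens et al.\ \cite{Stephens} solved the one-qubit, two-outcome problem by inverting a system of ten linear equations, and Xiao et al.\ \cite{Xiao} obtain uniqueness up to scale in any dimension when the corresponding linear system has full rank.

Our contribution is to show that the spanning property need not be proved or quoted. We send one arbitrary orthonormal basis to another, attach a free phase to each vector, and read off one Fourier coefficient. Selecting a coherence by its phase dependence is the \emph{phase cycling} of nuclear magnetic resonance \cite{BKE}. Recovering two factors from their products by pivoting on a non-zero product is also standard, and is done in \cite{Stephens,JCC}. What we add is that the first idea, with both bases free, supplies the products for the second directly. The paper is organized as follows:

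\begin{itemize}
\item In Sec.~\ref{sec:setting} we fix the model, introduce phase cycling and state the theorem. Its whole proof is in Appendix~\ref{app:proof}, and uses no outside result.
\item In Sec.~\ref{sec:algorithm} we show that none of its conditions can be dropped, and turn the proof into an algorithm.
\item In Sec.~\ref{sec:discussion} we discuss the scope of the argument.
\end{itemize}

\section{Problem statement and notation}\label{sec:setting}

\subsection{The measurement model}

We use the model of \cite{JCC} in any dimension $d\ge2$; for $n$ qubits, $d=2^n$. An unknown density matrix $\rho$ is rotated by a unitary $U$ of our choice and measured with a known POVM $M_1,\dots,M_D$, so that $M_j\succeq0$ and $\sum_jM_j=I$. Outcome $j$ is reported as $k$ with unknown probability $A_{kj}$. Thus $k$ is observed with probability
\begin{equation}\label{eq:data}
\ty_k(U)=\tr(U\rho U^\dagger N_k),\qquad N_k:=\sum_{j}A_{kj}M_j .
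\end{equation}
We call $(\rho,A)$ a \emph{system}, and the functions $\ty_1,\dots,\ty_D$ on the unitary group its \emph{data}. Primed symbols refer to a second system $(\rho',A')$ with the same POVM.

Write $\bar X=X-\tr(X)I/d$ for the traceless part of a matrix $X$, and call $X$ \emph{scalar} if it is a multiple of $I$. Separating the traces in \eqref{eq:data} gives
\begin{equation}\label{eq:split}
\ty_k(U)=t_k+\tr(U\bar\rho\,U^\dagger\bar N_k),\qquad t_k:=\tr(N_k)/d .
\end{equation}

\subsection{Phase-cycling framework}

A \emph{coherence} of a matrix $X$ is a number $\braket{u|X|v}$ with $u,v$ orthonormal. For orthonormal bases $(a_i)$, $(b_i)$ and complex numbers $z_1,\dots,z_d$ of modulus one, the matrix
\begin{equation}\label{eq:Uz}
U_z=\sum_{i}z_i\ket{b_i}\!\bra{a_i}
\end{equation}
is unitary. Substituting it in \eqref{eq:data} gives
\begin{equation}\label{eq:fourier}
\ty_k(U_z)=\sum_{i,j}z_iz_j^*\braket{a_i|\rho|a_j}\braket{b_j|N_k|b_i}.
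\end{equation}
The coefficient of $z_1z_2^*$ is a coherence of $\rho$ times a coherence of $N_k$.

\begin{tcolorbox}[colback=gray!6,colframe=black,boxrule=0.5pt,arc=1mm]
{\bf Running example:} Take one qubit in the state $\rho=(I+rZ)/2$, with a computational basis readout that flips the result with probability $p$. Then $N_1=(I+(1-2p)Z)/2$. If both bases are $(\ket+,\ket-)$ and $z_1z_2^*=e^{i\theta}$, Eq.~\eqref{eq:fourier} is the interference fringe
\[
\ty_1=\tfrac12+\tfrac12\,r(1-2p)\cos\theta .
\]
It reveals the product $r(1-2p)$ and neither of the factors.
\end{tcolorbox}

\subsection{Identifiability up to gauge}

For $\alpha\in\mathbb R\setminus\{0\}$, the gauge transformation of \cite{JCC} is
\begin{equation}\label{eq:gauge}
\rho(\alpha)=\frac{\rho}{\alpha}+\Bigl(1-\frac1\alpha\Bigr)\frac Id,
\qquad
A_{kj}(\alpha)=\alpha A_{kj}+(1-\alpha)\,t_k .
\end{equation}
(There, $t_k$ is written as $\sum_jA_{kj}m_{jI}/2^{n/2}$ with $m_{jI}=\tr(M_j)/2^{n/2}$.) It divides $\bar\rho$ by $\alpha$, multiplies each $\bar N_k$ by $\alpha$ and fixes each $t_k$. By \eqref{eq:split} it preserves the data. The converse holds under the three non-degeneracy conditions of \cite[Sec.~3.1]{JCC}.

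\begin{condition}\label{c1} Some row of $A$ is not constant.\end{condition}
\begin{condition}\label{c2} The state $\rho$ is not $I/d$.\end{condition}
\begin{condition}\label{c3} The operators $M_1,\dots,M_D$ are linearly independent.\end{condition}

\begin{theorem}\label{thm:main}{\bf The data determine the system up to gauge.}\\
Assume Conditions \ref{c1}--\ref{c3}. If a system $(\rho',A')$ has the same data as $(\rho,A)$, then $\rho'=\rho(\alpha)$ and $A'=A(\alpha)$ for some $\alpha\in\mathbb R\setminus\{0\}$.
\end{theorem}

The idea is that the two bases in \eqref{eq:fourier} can be chosen independently. The data therefore determine every product of a coherence of $\rho$ with a coherence of some $N_k$, and the coherences of a matrix determine its traceless part. Appendix~\ref{app:proof} gives the complete proof.

\section{Tomography by phase cycling: conditions and algorithm}\label{sec:algorithm}

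\subsection{Necessity of the conditions}

In \cite{JCC} the conditions are introduced after the theorem and do not appear in its printed statement. They must be read into it, since it is false without any one of them. Our argument also settles the problem when no condition is imposed.

\begin{theorem}\label{thm:all}{\bf Classification without conditions.}\\
Let $(\rho,A)$ be any system, with any POVM.
\begin{enumerate}
\item The data are independent of $U$ if and only if $\rho$ is scalar or every $N_k$ is scalar. This happens whenever Condition \ref{c1} or \ref{c2} fails. The data are then $\ty_k=t_k$, and they are shared by a system that is not of the form \eqref{eq:gauge}.
\item Otherwise, $(\rho',A')$ has the same data if and only if, for some $\alpha\in\mathbb R\setminus\{0\}$,
\[
\rho'=\rho(\alpha)\quad\text{and}\quad\sum_jA'_{kj}M_j=\sum_jA_{kj}(\alpha)M_j\quad\text{for all }k .
\]
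\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:all}. Part 1 shows that Conditions \ref{c1} and \ref{c2} are necessary. For Condition \ref{c3}, take a qubit with $M_1=M_2=\frac12\ket0\!\bra0$, $M_3=\ket1\!\bra1$ and $\rho=\rho'=\ket0\!\bra0$. Let $A$ be the identity, and let $A'$ exchange outcomes $1$ and $2$. The data agree. However, $\rho'=\rho(\alpha)$ forces $\alpha=1$, and $A'\ne A(1)$.

\subsection{Reconstruction algorithm}

Like the proof in \cite{JCC}, ours is constructive. Assume Conditions \ref{c1}--\ref{c3} and exact outcome probabilities. Given orthonormal pairs $a=(a_1,a_2)$ and $b=(b_1,b_2)$, complete them to bases and put $z_i=1$ for $i>2$. Nine gates then give
\begin{equation}\label{eq:nine}
g_k(a,b):=\frac19\sum_{z_1^3=z_2^3=1}z_1^*z_2\,\ty_k(U_z)=\braket{a_1|\rho|a_2}\braket{b_2|N_k|b_1}.
\end{equation}
Indeed, the exponents of $z_1$ and $z_2$ in $z_1^*z_2z_iz_j^*$ lie between $-2$ and $2$, and both vanish only for $(i,j)=(1,2)$.

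Finitely many pairs suffice. Let $\ket1,\dots,\ket d$ be the standard basis and put $\ket{\pm_j}=(\ket1\pm\ket j)/\sqrt2$. Let $\mathcal F$ consist of the $d^2-1$ pairs $(\ket i,\ket j)$ with $i\ne j$ and $(\ket{+_j},\ket{-_j})$ with $j>1$. Since
\[
2\braket{+_j|X|-_j}=X_{11}-X_{jj}-X_{1j}+X_{j1},
\]
the coherences of any matrix $X$ on $\mathcal F$ determine $\bar X$.

\paragraph{Step 1: Finding a non-zero product.}
Search for $l$ and $a^\circ,b^\circ\in\mathcal F$ with $g_l(a^\circ,b^\circ)\neq0$. They exist because $\rho$ and some $N_l$ are non-scalar (see Appendix~\ref{app:proof}).

\paragraph{Step 2: Recovering the state.}
The numbers $g_l(a,b^\circ)$, $a\in\mathcal F$, determine a non-zero complex multiple of $\bar\rho$. Rescale it to a non-zero Hermitian matrix $R$. Then $R=\bar\rho/\alpha$ for some real $\alpha\ne0$, and $\rho(\alpha)=I/d+R$.

\paragraph{Step 3: Recovering the noise matrix.}
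The numbers $g_k(a^\circ,b)/\braket{a_1^\circ|R|a_2^\circ}=\alpha\braket{b_2|N_k|b_1}$, $b\in\mathcal F$, determine the Hermitian matrix $S_k=\alpha\bar N_k$. By \eqref{eq:split}, $t_k=\ty_k(I)-\tr(RS_k)$. The coefficients of $S_k+t_kI$ in terms of $M_1,\dots,M_D$ form the $k$th row of $A(\alpha)$.

\medskip
The output is one point of the family \eqref{eq:gauge}, possibly an unphysical one, and it determines the whole family. At most $9(d^2-1)^2+1$ distinct gates are used.

\section{Discussion}\label{sec:discussion}

We have shown that identifiability up to gauge follows from one coefficient of \eqref{eq:fourier}. The assumption of classical readout noise serves only to translate between $A$ and the operators $N_k$. The same proof therefore shows that data which depend on $U$ determine a state and a completely unknown POVM $(N_k)$ up to one real parameter.

We have not revisited the finite-shot bounds of \cite{JCC} or their methods for fixing the gauge. Our gates $U_z$ are in general not Clifford gates, and we make no claim about their circuit depth or sample complexity. It would be interesting to know how phase cycling compares with the Clifford protocol of \cite{JCC} in these respects.

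\begin{thebibliography}{9}

\bibitem{Lin} J.~Lin, J.~J.~Wallman, I.~Hincks and R.~Laflamme, \emph{Independent state and measurement characterization for quantum computers}, Phys.\ Rev.\ Research \textbf{3}, 033285 (2021), arXiv:1910.07511.

\bibitem{JCC} A.~Jayakumar, S.~Chessa, C.~Coffrin, A.~Y.~Lokhov, M.~Vuffray and S.~Misra, \emph{Universal framework for simultaneous tomography of quantum states and SPAM noise}, Quantum \textbf{8}, 1426 (2024), arXiv:2308.15648.

\bibitem{MW} C.~B.~Mendl and M.~M.~Wolf, \emph{Unital quantum channels -- convex structure and revivals of Birkhoff's theorem}, Commun.\ Math.\ Phys.\ \textbf{289}, 1057 (2009), arXiv:0806.2820.

\bibitem{Stephens} A.~Stephens, J.~M.~Cutshall, T.~McPhee and M.~Beck, \emph{Self-consistent state and measurement tomography with fewer measurements}, arXiv:2107.00121 (2021).

\bibitem{Xiao} S.~Xiao, W.~Liang, Y.~Wang, D.~Dong, I.~R.~Petersen and V.~Ugrinovskii, \emph{Simultaneous estimations of quantum state and detector through multiple quantum processes}, arXiv:2502.11772 (2025).

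\bibitem{BKE} G.~Bodenhausen, H.~Kogler and R.~R.~Ernst, \emph{Selection of coherence-transfer pathways in NMR pulse experiments}, J.\ Magn.\ Reson.\ \textbf{58}, 370 (1984).

\bibitem{GS} M.~Goldberg and E.~G.~Straus, \emph{Norm properties of $C$-numerical radii}, Linear Algebra Appl.\ \textbf{24}, 113 (1979).

\end{thebibliography}

\appendix

\section{Identifiability: Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{fact}\label{fact}
A matrix $X$ whose coherences all vanish is scalar.
\end{fact}
\noindent
Indeed, $X$ is diagonal in the standard basis, and the pair $(\ket i\pm\ket j)/\sqrt2$ then gives $X_{ii}=X_{jj}$.

\paragraph{Step 1: Comparing one coefficient.}
Complete any two orthonormal pairs $a=(a_1,a_2)$ and $b=(b_1,b_2)$ to orthonormal bases. For the unitary $U_z=\sum_iz_i\ket{b_i}\!\bra{a_i}$, where $|z_i|=1$, we have
\[
\ty_k(U_z)=\sum_{i,j}z_iz_j^*\braket{a_i|\rho|a_j}\braket{b_j|N_k|b_i}.
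\]
Multiply by $z_1^*z_2$ and average over independent uniform phases. Only the term $(i,j)=(1,2)$ survives. The two systems have the same data, so for all $a$, $b$ and $k$,
\begin{equation}\label{eq:key}
\braket{a_1|\rho|a_2}\braket{b_2|N_k|b_1}=\braket{a_1|\rho'|a_2}\braket{b_2|N'_k|b_1}.
\end{equation}

\paragraph{Step 2: Separating the factors.}
By Condition \ref{c2}, $\rho$ is not scalar. Some $N_k$ is not scalar either: by Condition \ref{c3}, $N_k=cI=\sum_jcM_j$ makes row $k$ of $A$ constant, and by Condition \ref{c1} some row is not. Fact~\ref{fact} thus gives a choice of $a,b,k$ for which both sides of \eqref{eq:key} are non-zero. For this choice put
\[
\alpha:=\frac{\braket{a_1|\rho|a_2}}{\braket{a_1|\rho'|a_2}}=\frac{\braket{b_2|N'_k|b_1}}{\braket{b_2|N_k|b_1}}\ne0 .
\]
Keeping $b,k$ and varying $a$ in \eqref{eq:key} shows that all coherences of $\rho-\alpha\rho'$ vanish. Keeping $a$ and varying $b,k$ shows the same for every $N'_k-\alpha N_k$. By Fact~\ref{fact},
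\begin{equation}\label{eq:traceless}
\bar\rho'=\bar\rho/\alpha,\qquad\bar N'_k=\alpha\bar N_k\quad\text{for all }k .
\end{equation}
Since $\bar\rho$ and $\bar\rho'$ are non-zero and Hermitian, $\alpha$ is real.

\paragraph{Step 3: Restoring the traces.}
Both states have trace one, so $\rho'=\rho(\alpha)$. Equality of the data at $U=I$ reads $t_k+\tr(\bar\rho\bar N_k)=t'_k+\tr(\bar\rho'\bar N'_k)$, and so $t'_k=t_k$ by \eqref{eq:traceless}. Hence $N'_k=\alpha N_k+(1-\alpha)t_kI$. As $I=\sum_jM_j$, this says
\begin{equation}\label{eq:last}
\sum_jA'_{kj}M_j=\sum_j\bigl(\alpha A_{kj}+(1-\alpha)t_k\bigr)M_j ,
\end{equation}
and Condition \ref{c3} gives $A'=A(\alpha)$. \qed

\section{Degenerate cases: Proof of Theorem~\ref{thm:all}}\label{app:all}

\paragraph{Part 1.}
If $\rho$ is scalar or every $N_k$ is scalar, then $\ty_k=t_k$ by \eqref{eq:split}. Otherwise Fact~\ref{fact} gives an index $k$ and bases for which $z_1z_2^*$ has a non-zero coefficient in \eqref{eq:fourier}, so $\ty_k$ is not constant. (This criterion for constancy is classical in the theory of $C$-numerical radii; see \cite{GS}.) If Condition \ref{c1} fails, every $N_k$ is scalar. If Condition \ref{c2} fails, $\rho$ is scalar.

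When the data are constant, put $A'_{kj}=t_k$. This matrix is stochastic, and $N'_k=t_kI$, so $(\rho',A')$ has the same data for every state $\rho'$. The traceless Hermitian matrices have real dimension $d^2-1\ge3$, so we can choose $\rho'$ near $I/d$ with $\bar\rho'\notin\mathbb R\bar\rho$. Then $\rho'\neq\rho(\alpha)$ for every $\alpha$.

\paragraph{Part 2.}
Here $\rho$ and some $N_k$ are non-scalar. Up to and including \eqref{eq:last}, Appendix~\ref{app:proof} uses the conditions only to establish this, so it proves that the stated relations are necessary. Conversely, these relations give \eqref{eq:traceless} and $t'_k=t_k$, and the data agree by \eqref{eq:split}. \qed

\end{document}
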